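# Beyond Mixture Priors: Two Outputs Identify a ReLU Generator under Any Smooth Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theory for piecewise-affine generative models has relied on a Gaussian mixture prior and on having at least as many observed as latent variables. We remove both assumptions for neural decoders. Let $f:\mathbb R^d\to\mathbb R^n$, with $d,n\ge2$, be a generic leaky-ReLU network of any depth whose hidden layers are wider than $d$. Let $Z$ have any smooth positive density with integrable derivatives. We prove that the law of $f(Z)$ determines $d$, and determines $f$ up to an affine map of the latent space, among all networks in general position. The same holds for ReLU networks that keep more than $d$ neurons active in each layer. Two outputs suffice however large $d$ is, and the theorem fails for one. Under a crossing condition, automatic for one hidden layer, a leaky estimator of the same sufficiently wide architecture may have arbitrary weights. The latent law is then identified for all smooth priors if $n>d$, for analytic priors if $n=d$, and for Gaussian mixtures if $n\ge2$. For $n\ge3$ we obtain overcomplete nonlinear ICA with nonparametric sources and no auxiliary variable.

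## 1 Introduction

A latent representation is meaningful only if the data determine it. For a model $X=f(Z)$ with unrestricted decoder $f$, they do not [Hyvärinen and Pajunen, 1999]. Kivva et al. [2022] showed that two restrictions restore identifiability without supervision: a Gaussian mixture model (GMM) for $Z$, and an injective piecewise-affine (PWA) decoder. Wu [2026] removed injectivity, in equal dimensions, by using the boundaries that the branches of $f$ leave in the observed density. Wu calls this resource *mechanism contrast*.

In that argument the Gaussians still carry the information. The boundaries sort Gaussian components by branch, and each affine rule is read from the means and covariances. This leaves a basic question: **can the boundaries identify the decoder on their own, when the prior is unknown and nonparametric?**

We show that they can, even when the decoder collapses dimensions. Take $d=100$ and $n=2$. A typical observation has a 98-dimensional set of latent codes. The data are one function of two variables, and the unknown prior is a function of a hundred. Nevertheless, every vertex and edge of the decoder's polyhedral partition leaves a singularity that a smooth positive prior cannot erase. The resulting planar picture determines the decoder.

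This reverses the usual order of identification. The works above recover the latent law first and the map second. We recover the map first, including in regimes where the law is provably not identifiable.

**Table 1.** The conditions. All concern the decoder alone. The first three are generic.

| Condition | Side | Informal content |
|---|---|---|
| (GP) | both | vertices and edges stay distinct in the first two outputs |
| (CR) | truth | cross-ratios of edge directions do not coincide by accident |
| (NS) | truth | bent walls cannot be sheared into a flat simplex |
| (CW) | truth, Theorem 5 only | walls of consecutive layers cross |

**Contributions.**

1. *Map identifiability under every smooth prior* (Theorem 4). *Takeaway:* mechanism contrast needs no mixture, independence, injectivity or knowledge of the latent dimension.
2. *Estimators with arbitrary weights* (Theorem 5). *Takeaway:* within a fixed architecture, all conditions can be placed on the truth.
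3. *Law identifiability and overcomplete nonlinear ICA* (Theorem 6). *Takeaway:* assumptions on the prior are needed only to recover the prior.
4. *Counterexamples* (Proposition 7). *Takeaway:* neither the second output nor some restriction on the estimator can be dropped.

## 2 Related Work

**PWA decoders.** The closest results are those of Kivva et al. [2022] and Wu [2026]. The former assume $d\le n$ and consider identifiability for $d>n$ unlikely without stronger assumptions. The latter assumes $d=n$, invertible branches and GMM priors on both sides. Its boundary condition is only conjectured to be typical for continuous decoders. Our conditions are proved generic in weight space. Both papers allow PWA maps outside our class, and Wu allows discontinuous ones.

**Unknown priors and singularities.** Ahuja et al. [2023] identify injective polynomial decoders without a parametric prior. Cui and Xu [2026] obtain approximate identification for generalized linear decoders as the number of observed variables grows. Barin-Pacela et al. [2024] and Manring and Huang [2026] use singularities of the *prior* as landmarks under a smooth invertible decoder. Here the singularities come from the decoder.

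**Overcomplete models.** Linear ICA can be identifiable with more sources than observations [Eriksson and Koivunen, 2004; Wang and Seigal, 2024]. Khemakhem et al. [2020] identify overcomplete features of energy-based models using an observed auxiliary variable.

**Networks and polytopes.** Rolnick and Kording [2020], Phuong and Lampert [2020] and Grillo and Montúfar [2026] recover weights from a known input–output function. We never observe the inputs. We borrow their use of bent hyperplanes and of crossings between layers, and the polyhedral description of Grigsby and Lindsey [2022] and Masden [2022]. Our Fourier expansion uses the standard Stokes recursion over faces [Diaz et al., 2016], and its vertex terms are sums of those in Brion's formula [Brion, 1988]. Gravin et al. [2012] used such terms to recover a polytope with unknown polynomial density. They have measurements in all $d$ dimensions, whereas we see an unknown nonlinear image in the plane.

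## 3 Setup and preparations

### 3.1 Priors and networks

All latent dimensions are at least two.

**Definition 3.1 (Smooth prior).** $\mathcal P_d$ is the set of positive $C^\infty$ probability densities on $\mathbb R^d$ whose partial derivatives of all orders are integrable.

This class contains the convolution of *any* probability law with a nondegenerate Gaussian. Its members and their derivatives are bounded, and are integrable on every affine subspace.

**Definition 3.2 (Network).** Fix a slope $\lambda\in[0,1)$ and let $\sigma(t)=\max(t,\lambda t)$. A network of architecture $(d,m_1,\dots,m_L,n)$, with $L\ge1$, is
$$f=\Lambda_{L+1}\circ h,\qquad h=\sigma\circ\Lambda_L\circ\cdots\circ\sigma\circ\Lambda_1,$$
where the $\Lambda_\ell$ are affine. Its *weights* include the biases. A hidden neuron $\nu$ has layer $\ell(\nu)$ and preactivation $y_\nu:\mathbb R^d\to\mathbb R$.

**Definition 3.3 (Wide, generic).** A neuron is *live* at $z$ if $\lambda>0$ or $y_\nu(z)>0$. A network is *wide* if every hidden layer has at least $d+1$ live neurons at every $z$. *Generic* means outside a Lebesgue-null semialgebraic set of weights that depends only on the slope and architecture.

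For $\lambda>0$, wide just means $m_\ell>d$. Random ReLU networks of common width at least $CdL\log(dL)$ are wide with high probability (Appendix B).

### 3.2 Identifiability

The *truth* is a network $f$ with a prior $p\in\mathcal P_d$. The *estimator* is a network $g$ with a prior $q\in\mathcal P_{d^*}$. Stars mark the estimator's objects. We assume
$$f_\sharp p=g_\sharp q.\tag{1}$$
Known independent additive noise with nonvanishing characteristic function reduces to this case.

Following Wu [2026], *map identifiability* (MID) means that $d^*=d$ and $f=g\circ\alpha^{-1}$ for an affine bijection $\alpha$. *Law identifiability* (LID) means that $\alpha_\sharp q=p$.

**Table 2.** What is identified.

| Outputs | Priors | Conclusion | Reference |
|---|---|---|---|
| $n\ge2$ | all smooth | MID | Theorems 4, 5 |
| $n>d$ | all smooth | MID, LID | Theorem 6(a) |
| $n=d$ | analytic | MID, LID | Theorem 6(b) |
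| $n\ge2$ | GMM | MID, LID | Theorem 6(c) |
| $n\ge3$ | independent sources | MID, LID, ICA form | Theorem 6(d) |

### 3.3 Faces and vertex coordinates

Prescribing the signs $(-,0,+)$ of all the $y_\nu$ defines a relatively open polyhedron. The closures of the nonempty ones are the *faces* of a polyhedral complex, and $f$, $h$ and every $y_\nu$ are affine on each face. Faces of dimension $d,d-1,d-2,1,0$ are called *cells, facets, ridges, edges* and *vertices*. The *wall* of $\nu$ is $\{y_\nu=0\}$. A *sheet* is a connected component of a wall.

A *pattern* $\pi$ replaces $\sigma$ at each neuron by multiplication by $1$ or $\lambda$. This turns $y_\nu$ into an affine function $y_\nu^\pi$. The pattern is *valid at $z$* if it assigns $1$ to the neurons positive at $z$ and $\lambda$ to those negative at $z$.

**Condition (T) (Transversality).** We have $m_1>d$, and at most $d$ neurons vanish at any point. In every pattern that is valid somewhere, any $d$ distinct neurons have linearly independent gradients.

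Write $y^\pm=\max(\pm y,0)$.

**Lemma 1 (Vertex coordinates).** *Assume (T). Every face contains a vertex. The graph of vertices and bounded edges is connected and has more than one vertex.*

*At a vertex $v$, exactly $d$ neurons vanish. Their preactivations $y_1,\dots,y_d$ are piecewise-affine coordinates near $v$, in which the faces are the coordinate orthants and their faces. The Jacobian determinant $J(v)$ of these coordinates is the same on all cells at $v$. On those cells,*
$$f=f(v)+\sum_{j=1}^d\big(y_j^+a_j^++y_j^-a_j^-\big)\tag{2}$$
*for some vectors $a_j^\pm\in\mathbb R^n$.*

Thus $v$ has $2d$ edges, in *opposite* pairs $(j,+),(j,-)$, with *edge vectors* $a_j^\pm$. We call $k_j=a_j^++a_j^-$ the *turn vector*, and $(a_j^+,a_j^-,k_j)$ the *triple*, of neuron $j$. If $j$ vanishes on a bounded edge $e=vv'$, the edge $(j,\pm)$ at $v'$ is the *continuation* of the edge $(j,\pm)$ at $v$. These two edges lie with $e$ in a common 2-face.

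The orthant picture has three further consequences. Each sheet is a union of facets, connected through ridges. A cell that meets a sheet has a facet in it. Two distinct sheets that meet share a ridge.

Finally, let $\phi$ be continuous and affine on each cell, and let $F$ be a facet in the wall of $\nu$. The function $y_\nu$ has one affine rule on the two cells at $F$. The rules of $\phi$ on the positive and negative sides therefore satisfy
$$\phi_+-\phi_-=\kappa_F(\phi)\,y_\nu$$
for a unique constant $\kappa_F(\phi)$, the *kink* of $\phi$ at $F$.

## 4 Theoretical results

Complete proofs are in Appendices A–C.

**Proof strategy.** The characteristic function of $X$ reveals the images of the vertices and edges, and the directions of the turn vectors. Cross-ratios sort these into triples and show which edges bound a common face. This gives a piecewise-affine homeomorphism $S$ with $g\circ S=f$. The turn vectors force $S$ to have constant Jacobian determinant. The layered structure then forces $S$ to be affine.

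### 4.1 What the observed law reveals

Given $\xi\in\mathbb R^n$, call a face *level* if $\langle\xi,f\rangle$ is constant on it. We call this constant the *frequency* $\omega_F$ of the face.

**Lemma 2 (Face expansion).** *Let $f$ be any network, and let $u$ be smooth with all derivatives integrable. For fixed $\xi,\eta\in\mathbb R^n$, as $t\to\infty$,*
$$\int e^{i\langle t\xi+\eta,f\rangle}u\,dz\ \sim\sum_{F\text{ level}}\ \sum_{r\ge\operatorname{codim}F}(-it)^{-r}e^{it\omega_F}\,\widehat{\tau}_{F,r}(\eta),$$
*where $\tau_{F,r}$ is a tempered distribution supported in $f(F)$. The first term of a face is*
$$\tau_{F,\operatorname{codim}F}=c_F(\xi)\,f_\sharp(u\,\mathrm{vol}_F),$$
*with $c_F$ independent of $u$.*

*Suppose (T) holds. Choose a vertex of $F$, and let $I_F$ be the set of neurons vanishing on $F$. Whenever the denominators are nonzero,*
$$c_F(\xi)=\gamma_F\prod_{j\in I_F}\frac{\langle\xi,k_j\rangle}{\langle\xi,a_j^+\rangle\langle\xi,a_j^-\rangle},\tag{3}$$
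*with $\gamma_F>0$ independent of $\xi$.*

A trigonometric polynomial that tends to zero vanishes identically. Hence $f_\sharp u$ determines the sum of the $\tau_{F,r}$ at each order and frequency. At a vertex, the prior enters the leading term only through the positive factor $p(v)$. It cannot move the zeros or poles of (3).

### 4.2 Map identifiability

The following conditions involve only the first two outputs, $\bar f=(f_1,f_2)$.

**Condition (GP) (General position).** Condition (T) holds, and:

1. Every $y_\nu$ with $\ell(\nu)>1$ has a nonzero kink at every facet of a first-layer wall.
2. $\bar f$ sends distinct vertices to distinct points, and distinct edges into distinct lines.
3. At each vertex, the $3d$ edge and turn vectors of $\bar f$ are pairwise linearly independent.

For planar vectors, write $[x,y]=\det(x,y)$ and
$$\chi(e;a,b,k)=\frac{[e,a]\,[b,k]}{[e,b]\,[a,k]}.$$
This cross-ratio depends only on the four lines spanned by its arguments. An edge used as an argument stands for its edge vector.

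Suppose neuron $j$ vanishes on a bounded edge $e=vv'$. The vectors $a_j^+$ at $v$ and at $v'$ are images of two directions in one 2-face, and both directions increase $y_j$ by one. So they differ by a multiple of the edge vector of $e$. The same holds for $a_j^-$. Therefore
$$\chi(e;a_j^+,a_j^-,k_j)=-\frac{[e,a_j^+]}{[e,a_j^-]}\quad\text{has the same value at }v\text{ and }v'.\tag{4}$$

**Condition (CR) (Cross-ratio separation).** Let $e=vv'$ be a bounded edge. Take distinct edges $a,b\ne e$ and a turn vector $k$ at $v$, and likewise $a',b',k'$ at $v'$. If $\chi(e;a,b,k)=\chi(e;a',b',k')$, then both lists are triples of one neuron vanishing on $e$, and $a',b'$ continue $a,b$.

**Condition (NS) (No straightening).** Let $\nu_0,\dots,\nu_d$ be distinct neurons. For $j=1,\dots,d$, let $v_j$ be a vertex where all of them except $\nu_j$ vanish, and let $F_j$ be a facet in the wall of $\nu_0$. Unless all the kinks below are zero,
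$$\sum_{j=1}^d\pm J(v_j)\,\kappa_{F_j}(y_{\nu_j})\ne0\quad\text{for every choice of signs.}\tag{5}$$

**Proposition 3 (Genericity).** *A generic wide network with $n\ge2$ satisfies (GP), (CR) and (NS).*

**Theorem 4 (Map identifiability under any smooth prior).** *Let $n\ge2$, and let $f$ satisfy (GP), (CR) and (NS). Let $g$ be a network of any slope, depth, widths and latent dimension that satisfies (GP). If (1) holds for some $p\in\mathcal P_d$ and $q\in\mathcal P_{d^*}$, then $d^*=d$ and*
$$f=g\circ\alpha^{-1}$$
*for an affine bijection $\alpha$ of $\mathbb R^d$.*

The exceptional set of weights does not depend on the priors.

*Proof sketch.* Lemma 2 matches the vertices and edges of the two networks. By (4) and (CR), the matching respects triples and continuations, so it extends to a map $S$ that is affine on each cell. The direction of $a_j^++a_j^-$ fixes the relative scale of the two sides of wall $j$. Hence $\det DS$ is constant. If $S$ is not affine, consider a sheet in the last layer where it has a kink. The kink is a constant shear along this sheet, whose image must then be a first-layer wall of $g$. Pulling back a simplex of first-layer walls contradicts (5).

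### 4.3 Estimators with arbitrary weights

**Condition (CW) (Crossing walls).** Every wall is nonempty and connected, and any two walls in consecutive layers meet.

For one hidden layer, (CW) follows from (T). For $\lambda>0$ and any depth, it holds on a nonempty open set of weights (Appendix B).

**Theorem 5 (Truth-sided identifiability).** *Fix $\lambda>0$ and an architecture with $n\ge2$, $m_1>2d$ and all $m_\ell>d$. Let $f$ be generic and satisfy (CW). Let $g$ be any network of this slope and architecture. If (1) holds for some $p,q\in\mathcal P_d$, then $g$ satisfies (GP), and hence MID holds.*

*Proof sketch.* Under (CW), the lines carrying the edge images determine the weights up to symmetries and finitely many choices. Every estimator satisfying (1) must produce those lines. The estimators violating (GP) have too few parameters to do so for a generic truth.

### 4.4 Law, posterior and ICA-form identifiability

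**Theorem 6 (Law identifiability).** *Let $f$ be a generic wide network with $n\ge2$. Suppose (1) holds and $f=g\circ\alpha^{-1}$, as provided by Theorem 4 or 5. Then $\alpha_\sharp q=p$ in each of the following cases.*

- *(a) $n>d$.*
- *(b) $n=d$, and $p,q$ are real-analytic.*
- *(c) $p,q$ are finite GMMs with any numbers of components. Here the exceptional set of weights depends on $p$.*
- *(d) $n\ge3$, both priors have independent coordinates, and no marginal log-density of $p$ is a polynomial. In this case $\alpha$ is a permutation of coordinates followed by a diagonal scaling and a translation.*

In each case $(\alpha(Z^*),g(Z^*))$ and $(Z,f(Z))$ have the same joint law. So the posteriors agree under $\alpha$ for almost every observation. Part (d) recovers any number of source distributions, and their nonlinear mixing, from three observed variables.

### 4.5 Limits

**Proposition 7.**

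- *(a) Let $\lambda>0$. Every full-measure set of weights for the architecture $(d,d+1,1)$ contains two networks that are not affinely related but satisfy (1) for some smooth priors.*
- *(b) For every $f$ satisfying (GP), there are $p\in\mathcal P_d$ and a continuous PWA map $g$, not affinely related to $f$, with $g_\sharp p=f_\sharp p$.*
- *(c) For every network with $n<d$, there are distinct analytic $p,q\in\mathcal P_d$ with $f_\sharp p=f_\sharp q$.*

## 5 Conclusion and prospects

The boundaries of a generic wide network identify it whatever the smooth prior, and two outputs suffice to see them. For $2\le n<d$, Theorem 4 and Proposition 7(c) separate the two identification problems: the decoder is determined although the latent law need not be.

**Limitations.** The results concern exact laws. The vertex signal decays like $t^{-d}$, and we make no claim about sample efficiency. We do not cover discontinuous decoders or layers with at most $d$ live neurons. Outside the setting of Theorem 5, the estimator must satisfy (GP). Our route avoids Wu's conjecture on simple boundaries and does not settle it.

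**Prospects.** The scalar counterexample uses the narrowest architecture. Wider networks can have far more vertices than weights, so a single output may identify them within their architecture.

## A Proofs of main results

### Lemma 1 (Vertex coordinates)

The first layer has rank $d$, so no face contains a line. A polyhedron without lines has a vertex, and its graph of vertices and bounded edges is connected. Cells that meet share a vertex, so the whole graph is connected. It contains the vertices of the simplex bounded by any $d+1$ first-layer walls.

By (T), a face on which exactly $r$ neurons vanish has codimension $r$. So exactly $d$ neurons vanish at $v$. Treat their outputs $x=(x_1,\dots,x_d)$ as free variables, and freeze the slopes of all other neurons. Then
$$y=M(z-v)+Nx,$$
where $N$ is strictly triangular when the neurons are ordered by layer.

For a valid pattern with diagonal slope matrix $D$, the Jacobian of $y$ is $(I-ND)^{-1}M$. Its determinant is $\det M$, which is independent of $D$ and nonzero by (T). Hence $z\mapsto y$ has the local inverse
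$$y\mapsto v+M^{-1}\big(y-N\sigma(y)\big).$$
Since $h$ is affine in $(z,x)$, substitution gives
$$h=h(v)+\sum_j\big(P_jy_j+Q_j\sigma(y_j)\big).\tag{6}$$
Applying the output layer proves (2). The triple of $h$ for neuron $j$ is
$$P_j+Q_j,\qquad -P_j-\lambda Q_j,\qquad (1-\lambda)Q_j.\tag{7}$$
∎

### Lemma 2 (Face expansion)

Put $\phi=\langle\xi,f\rangle$. On a face $G$ that is not level, let $w\ne0$ be the tangential gradient of $\phi$. The divergence theorem gives
$$\int_Ge^{it\phi}\psi=\frac1{it|w|^2}\Big(\sum_{G'}\langle w,n_{G'}\rangle\int_{G'}e^{it\phi}\psi-\int_Ge^{it\phi}\partial_w\psi\Big),$$
where $G'$ runs over the facets of $G$, with outer unit normals $n_{G'}$. For unbounded $G$, this follows from the density of $C_c^\infty$ in each $W^{r,1}$ and the $L^1$ trace inequality.

Start on a cell $C$ with affine rule $f_C$ and amplitude $\psi=e^{i\langle\eta,f_C\rangle}u$. Apply the identity repeatedly to every integral over a face that is not level. Each step gains a factor $1/t$, and either differentiates the amplitude or lowers the dimension by one. After $r$ steps the remaining non-level terms are $O(t^{-r})$.

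On a level face $F$, the factor $e^{it\omega_F}$ comes out of the integral. What remains is a sum of polynomials in $\eta$ times Fourier transforms of finite measures on $f(F)$. Reaching $F$ takes at least $\operatorname{codim}F$ steps, with equality only if no derivative was taken. This proves the expansion and the form of the first term.

The contribution of $C$ to $c_F$ depends only on the phase and on the tangent cone of $C$ along $F$. In the coordinates of Lemma 1, that cone is a linear space times an orthant. We evaluate the contribution on product test functions, using
$$\int_0^\infty e^{itay}\psi(y)\,dy=\frac{\psi(0)}{-ita}+O(t^{-2}).$$
The cell with signs $\epsilon_j$ contributes $\gamma_F\prod_{j\in I_F}\langle\xi,a_j^{\epsilon_j}\rangle^{-1}$. The constant $\gamma_F>0$ is common to all these cells because $J(v)$ is. Summing over the signs gives (3). ∎

### Two geometric lemmas

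**Lemma 8 (Constant kinks).** *Assume (T). Let $\phi$ be continuous and affine on each cell, with zero kinks on all walls of layers after $\ell$. Then $\kappa_F(\phi)$ is constant on each sheet of layer $\ell$. In particular, a non-affine $\phi$ has a constant nonzero kink on some sheet.*

*Proof.* Let $F,F'$ be facets of the wall of $\nu$, with $\ell(\nu)=\ell$, that share a ridge. Let $\mu$ be the other neuron vanishing there. Write $\phi_{\epsilon\delta}$ for the rules on the four surrounding cells, where $\epsilon$ is the sign of $y_\mu$ and $\delta$ that of $y_\nu$.

If $\ell(\mu)>\ell$, then $\phi_{+\delta}=\phi_{-\delta}$, and $y_\nu$ has one rule on all four cells. So the two kinks agree.

If $\ell(\mu)\le\ell$, both adjacent facets of the wall of $\mu$ span one hyperplane $H$. By continuity, $\phi_{+\delta}=\phi_{-\delta}$ on $H$. The two rules of $y_\nu$ also agree on $H$, and are not identically zero there. Restricting the definitions of the two kinks to $H$ shows that they agree.

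Sheets are connected through ridges, which proves the first claim. For the second, take the last layer with a nonzero kink. ∎

**Lemma 9 (Gluing).** *Let $f,g:\mathbb R^d\to\mathbb R^2$ satisfy (GP). Suppose an incidence-preserving bijection $v\mapsto v^*$, $e\mapsto e^*$ of their vertices and edges satisfies $f(v)=g(v^*)$ and $f(e)=g(e^*)$. Suppose it preserves opposite pairs and continuations. Then it is induced by a homeomorphism $S$ of $\mathbb R^d$ that maps each cell affinely onto a cell and satisfies $g\circ S=f$.*

*Proof.* On each edge $e$, define $S=(g|_{e^*})^{-1}\circ f$. A cell $C$ at $v$ contains one edge from each opposite pair. The images of these $d$ edges therefore belong to a unique cell $C_v^*$. Let $S_v$ be the affine bijection that agrees with $S$ on these edges.

Let $e=vv'$ be an edge of $C$. The other edges of $C$ at $v'$ continue its other edges at $v$, so $C_v^*=C_{v'}^*$. Let $a$ be one of these edges at $v$, with continuation $a'$. Then $e,a,a'$ lie in a 2-face, and so do their images. By (GP), $f$ and $g$ extend to affine bijections from the hulls of these 2-faces onto $\mathbb R^2$. Hence $S$ agrees with a single affine map on $e\cup a\cup a'$, and so agrees with $S_v$ on $a'$. Thus $S_v=S_{v'}$.

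The graph of $C$ is connected, so we obtain one map $S_C$ and one cell $C^*$. The images of the vertices of $C$ are closed under adjacency in $C^*$, and hence exhaust its vertices. A polyhedron without lines is the intersection of its tangent cones at vertices. Therefore $S_C(C)=C^*$.

The maps of two cells agree on their common face, because that face is affinely spanned by its edges at one vertex. So they glue to a continuous map $S$. Exchanging $f$ and $g$ constructs its inverse. Finally, $g\circ S=f$ holds on the edges and hence on the cells. ∎

### Theorem 4 (Map identifiability)

**Step 1: Match vertices and edges.** Take $\xi$ outside finitely many hyperplanes. In both networks, only vertices are then level, and all $c_v(\xi)$ are nonzero. Moreover, distinct vertex images have distinct frequencies.

The first nonzero orders of the two expansions are $d$ and $d^*$, so $d=d^*$. Comparing frequencies gives a bijection of vertices with
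$$f(v)=g(v^*),\qquad p(v)\,c_v(\xi)=q(v^*)\,c^*_{v^*}(\xi).$$
This is an identity of rational functions of $\xi$. By (GP), no factors cancel in (3). So the edge vectors at $v$ and at $v^*$ span the same set of lines in $\mathbb R^n$, and so do the turn vectors.

Now apply Lemma 2 to $\bar f$ and $\bar g$, with $\xi$ normal to the image of an edge $e$. No face of dimension at least two is level, so terms of order $d-1$ come only from edges. At the frequency of $e$, the truth has the single term $c_e(\xi)\bar f_\sharp(p\,\mathrm{vol}_e)$. Its coefficient is nonzero by (GP), and its support is $\bar f(e)$.

The estimator has at most one edge mapped into this line. It must therefore have one, $e^*$, and $\bar g(e^*)=\bar f(e)$. By symmetry, $e\mapsto e^*$ is a bijection. It preserves incidence because vertex images are distinct.

**Step 2: Match cells.** Let $e$ be bounded, and take a neuron of $g$ that vanishes on $e^*$. Its triples at the two ends have equal cross-ratios by (4). By Step 1, they correspond to edges and turn vectors of $f$ spanning the same lines. By (CR), these are triples of $f$, and continuations correspond.

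This matches the $d-1$ triples at an endpoint that do not contain $e$. The last triple matches by elimination. Every vertex lies on a bounded edge, so all triples are matched.

Lemma 9 now gives $S$ with $\bar g\circ S=\bar f$. The vertex images and edge directions also agree in $\mathbb R^n$, and the directions at a vertex are distinguished by their first two coordinates. Hence $g\circ S=f$ in all coordinates, first on edges and then on cells.

**Step 3: The Jacobian determinant is constant.** Number the neurons at $v$ and $v^*$ compatibly. On each cell at $v$, the map $S$ is diagonal in vertex coordinates. So
$$y_j^*\circ S=\pm\big(c_j^+y_j^+-c_j^-y_j^-\big),\qquad c_j^\pm>0.$$
By (2), the corresponding turn vector of $g$ is $a_j^+/c_j^++a_j^-/c_j^-$. By Step 2 it is parallel to $a_j^++a_j^-$. The two edge vectors are independent, so $c_j^+=c_j^-$.

Thus $y_j^*\circ S=c_jy_j$ on all cells at $v$, with $c_j\ne0$. It follows that $\det DS=J(v)\prod_jc_j/J^*(v^*)$ on all of them. By connectedness, $\det DS$ is constant.

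Propagating the same identity along facets gives the following. For each sheet $W$ of a neuron $\nu$, the set $S(W)$ is a sheet of a neuron $\nu^*$, and
$$y^*_{\nu^*}\circ S=c_W\,y_\nu\quad\text{on every cell meeting }W,\qquad c_W\ne0.\tag{8}$$

**Step 4: A constant kink lies over a first-layer wall.** Suppose $S$ is not affine. By Lemma 8, it has a constant kink $s\ne0$ on a sheet $W$ of some neuron $\nu$. Taking kinks in (8) along $W$ gives
$$\langle\nabla y^*_{\nu^*},s\rangle=0\quad\text{on every cell meeting }S(W).$$
These cells cover a neighbourhood of $S(W)$. For $z\in S(W)$, the set of $t$ with $z+ts\in S(W)$ is therefore open and closed. So $S(W)$ contains a full line in direction $s$.

Some first-layer wall $\{y^*_\mu=0\}$ is not parallel to $s$, and hence meets $S(W)$. Choose a facet of it that meets $S(W)$. Across this facet, $\nabla y^*_{\nu^*}$ changes by $\kappa\nabla y^*_\mu$, where $\kappa$ is the kink of $y^*_{\nu^*}$. Pairing with $s$ gives $\kappa=0$. By item 1 of (GP), $\nu^*$ belongs to the first layer.

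**Step 5: Pull back a simplex.** Complete the hyperplane $H_0=S(W)$ to $d+1$ first-layer walls $H_0,\dots,H_d$ of $g$. They bound a simplex, with barycentric coordinates $u_j$ vanishing on $H_j$.

The sheets $W_j=S^{-1}(H_j)$ are distinct and meet pairwise. They therefore belong to distinct neurons $\nu_j$. By (8), $u_j\circ S=c_jy_{\nu_j}$ on the cells meeting $W_j$, for new constants $c_j\ne0$.

For $j\ge1$, choose a facet $F_j\subset W_0$ that meets $W_j$. Taking kinks gives
$$c_j\,\kappa_{F_j}(y_{\nu_j})=\langle\nabla u_j,s\rangle.$$
These $d$ numbers are not all zero, since $s\ne0$. They sum to zero, since $\sum_{j=0}^du_j=1$ and $\langle\nabla u_0,s\rangle=0$.

Let $v_j$ be the common vertex of the $W_i$ with $i\ne j$. The chain rule at $v_j$ gives
$$\big|\det(\nabla u_i)_{i\ne j}\big|\,|\det DS|=|J(v_j)|\prod_{i\ne j}|c_i|.$$
The left side does not depend on $j$, by Step 3 and $\sum_i\nabla u_i=0$. So $|c_j|$ is a fixed multiple of $|J(v_j)|$. The vanishing sum above then contradicts (NS).

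Hence $S$ is affine, and we take $\alpha=S^{-1}$. ∎

### Theorem 5 (Truth-sided identifiability)

It suffices to prove (GP) for $g$, so assume $n=2$. We use the generic property (G1) of Appendix B. We also use standard facts on semialgebraic dimension: images do not increase it, and finite-to-one maps preserve it.

**Step 1: Normal forms.** Replace the first affine layer by its image $E\subset\mathbb R^{m_1}$. Working backwards through the layers, rescale each neuron positively so that its outgoing weight vector has norm one or zero. The resulting *normal form* determines the images of all faces. It also determines whether (GP), (CW) and (G1) hold.

Normal forms with $\dim E=d$ and all norms equal to one form a semialgebraic manifold $\mathcal N$. The other normal forms have smaller dimension. Indeed, the $r$-dimensional affine subspaces of $\mathbb R^{m_1}$ form a manifold of dimension $(r+1)(m_1-r)$, which increases strictly for $r\le d$ because $m_1>2d$.

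The map from nondegenerate weights onto $\mathcal N$ is continuous and open. So a semialgebraic subset of $\mathcal N$ has smaller dimension exactly when its preimage is null. By Proposition 3, the normal forms violating (GP) have dimension less than $\dim\mathcal N$.

Call an element of $\mathcal N$ *good* if it satisfies (GP), (CW) and (G1).

**Step 2: Edge images determine a good normal form.** Suppose good networks $f,\tilde f$ have the same sign vectors, and edges with equal sign vectors have equal images. Vertex images are intersections of edge lines, so they agree too. Lemma 9 gives a map $S$ that preserves sign vectors and satisfies $\tilde f\circ S=f$.

Suppose $S$ is not affine. By Lemma 8 and (CW), it has a constant kink $s\ne0$ on the whole wall of some neuron $\nu$. Let $\mu$ be a neuron of the previous layer, or another first-layer neuron if $\ell(\nu)=1$. The two walls share a ridge.

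Take a facet of the wall of $\nu$ at this ridge, and let $S_\pm$ be the rules of $S$ on its two cells. Neither $y_\mu$ nor $\tilde y_\mu$ changes rule across the wall of $\nu$. Both affine functions $\tilde y_\mu\circ S_\pm$ therefore vanish on the hyperplane $y_\mu=0$. Their difference is $\langle\nabla\tilde y_\mu,s\rangle y_\nu$, so $\langle\nabla\tilde y_\mu,s\rangle=0$. There are at least $d$ choices of $\mu$, and (G1) gives $s=0$, a contradiction.

After an affine change of input, $S$ is the identity. On the two cells at a facet of the wall of $\nu$, we then have $\tilde y_\nu=cy_\nu$ with $c>0$. Lemma 8, applied to $\tilde y_\nu^+$, shows that $c$ is constant along the wall. This matches the first layers up to rescaling.

Suppose the layers before $\nu$ agree after rescaling. The kink of $y_\nu$ on the wall of a previous-layer neuron $\mu$ is $1-\lambda$ times the weight from $\mu$ to $\nu$. Comparing kinks where the two walls meet shows that the incoming weights of $\nu$ agree up to the factor $c$. The bias then does too. The output layer is recovered in the same way from the kinks of $f$. So the two normal forms coincide.

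A finite set of edge lines allows only finitely many choices of sign vectors, assignments of lines to edges, and directions of rays. Hence it comes from only finitely many good normal forms.

**Step 3: Count dimensions.** Let $f$ be good, and let an arbitrary $g$ satisfy (1). Take $\xi$ normal to an edge line of $f$. As in Step 1 of Theorem 4, the term of order $d-1$ at this frequency has a segment or ray as its support. For $g$, this term is supported on the face images contained in the line. These cannot all be points. So *every edge line of $f$ is the affine hull of a face image of $g$*.

The italicized relation between normal forms is semialgebraic and does not involve the priors. By Step 2, each $g$ is related to finitely many good $f$. The good $f$ related to some $g$ violating (GP) therefore have dimension less than $\dim\mathcal N$. Excluding them and applying Theorem 4 completes the proof. ∎

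### Theorem 6 (Law identifiability)

Replace $q$ by $\alpha_\sharp q$ and put $u=p-q$, so that $f_\sharp u=0$. We use (G2) and (G3) of Appendix B.

The edge computation in Step 1 of Theorem 4 shows that $u=0$ on every edge.

If $n\ge3$, then $u=0$ on every 2-face $F$ as well. To see this, use three outputs and take $\xi$ normal to the image of $F$. By (G2), no 3-face is level and $c_F(\xi)\ne0$. By (G3), no other 2-face is mapped into this plane, and the map is injective on $F$. Lemma 2 gives the claim.

**(a)** By (G3), the cells are mapped injectively into distinct $d$-planes. So $f$ is injective outside a null set, and $u=0$.

**(b)** By (G3), all cell rules $f_C$ are invertible, and distinct facets are mapped into distinct hyperplanes. Fix a facet $F$ with adjacent rules $f_\pm$. The two Jacobians of $h$ have different column spaces, again by (G3). The Cauchy–Binet formula then gives $|\det Df_+|\ne|\det Df_-|$ for a generic output layer.

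The density of $f_\sharp u$ is
$$\sum_C1_{f(C)}\,\frac{u\circ f_C^{-1}}{|\det Df_C|}.$$
We use the chamber-wise analytic continuation of Wu [2026]. Near a generic point of $f(F)$, only the indicators of the two adjacent cells change. On each side the sum is analytic and zero, so it extends to the zero function. Subtracting the two identities gives
$$u=\pm(\det DT)\,u\circ T,\qquad T=f_-^{-1}\circ f_+.$$
Since $u$ is bounded and $|\det DT|\ne1$, taking suprema gives $u=0$.

For the remaining parts, let $v_0,\dots,v_d$ be the vertices of the simplex bounded by the first $d+1$ first-layer walls. Generic weights give a generic tuple of points. The line through any two of them is a union of edges, and the plane through any three is a union of 2-faces.

**(c)** Write $p=\sum_kw_ke^{R_k}$, where the $R_k$ are quadratics with nonconstant pairwise differences. Let $e^R$ be a component of $q$. Distinct univariate Gaussian densities are linearly independent, and all mixture weights are positive. So on the line $v_iv_j$, the difference $R-R_{k(i,j)}$ is constant for some index $k(i,j)$.

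Summing increments around a triangle gives
$$\sum_{(a,b)\in\{(i,j),(j,l),(l,i)\}}\big(R_{k(a,b)}(v_a)-R_{k(a,b)}(v_b)\big)=0.$$
Unless the three indices agree, the left side is a nonconstant polynomial in the vertices. There are finitely many such polynomials, and they depend only on $p$. So generically $k(i,j)$ is a single index $k$.

A quadratic that is constant on all edges of a simplex is constant. Hence $R-R_k$ is constant, and $q=\sum_kw_k'e^{R_k}$. On the generic line $v_0v_1$ the functions $e^{R_k}$ are linearly independent, so $w'_k=w_k$.

**(d)** We use the elimination argument from the Darmois–Skitovich theorem. Suppose a sum of $M$ smooth functions of linear forms vanishes on a plane. Suppose one form is nonzero and is not proportional to any other nonzero form. Differentiating along the kernels of the other forms shows that its function is a polynomial of degree less than $M$.

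Write
$$\log p=\sum_t\psi_t(z_t),\qquad\log q=\sum_s\phi_s(\beta_s(z)),$$
where the $\beta_s$ are the rows of the linear part of $\alpha^{-1}$. Put $e_i=v_i-v_0$, with coordinates $e_{it}$. Generically these are nonzero, and the forms $z_t$ are pairwise nonproportional on each $\operatorname{span}(e_i,e_j)$.

The two sums agree on the plane $v_0v_iv_j$, and no $\psi_t$ is a polynomial. So on $\operatorname{span}(e_i,e_j)$ each $z_t$ is a multiple of some $\beta_s$. There are $d$ forms on each side, so this matching is a bijection. For fixed $s$ we obtain
$$\frac{\beta_s(e_i)}{\beta_s(e_j)}=\frac{e_{i,t(i,j)}}{e_{j,t(i,j)}}.$$
The product of these ratios around three indices $i,j,l$ is one. For generic $e_{it}$, this forces $t(i,j)=t(j,l)=t(l,i)$. So $t(i,j)$ is constant, which is trivial if $d=2$. Thus each $\beta_s$ is a multiple of a coordinate, and $\alpha$ has the stated form.

Now $\log p-\log q=\sum_t\rho_t(z_t)$ vanishes on the same planes. By elimination, each $\rho_t$ is a polynomial of degree less than $d$. Suppose the largest degree is $r\ge1$, and let $c_t$ be the coefficients of that degree. Restricting to the lines $v_0v_i$ gives $\sum_tc_te_{it}^r=0$ for all $i$. The matrix $(e_{it}^r)$ is generically invertible, a contradiction. So $\log p-\log q$ is constant, and $p=q$. ∎

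## B Genericity

We prove Proposition 3 together with three further properties of a generic wide network.

- **(G1)** Any $d$ distinct neurons have independent gradients, even if each gradient is computed in its own valid pattern.
- **(G2)** At each vertex, any three of the $3d$ vectors (7) that do not form a triple are linearly independent. If $n\ge3$, the same holds for their images in the first three outputs.
- **(G3)** The map $h$ is injective on each face, and the images of distinct faces have distinct affine hulls. For $r\le n$, the map $(f_1,\dots,f_r)$ is injective on faces of dimension at most $r$, and gives distinct hulls to distinct faces of dimension less than $r$.

All these properties are semialgebraic, so it suffices to show that their failure sets are null.

### B.1 Disjoint paths

Once patterns are fixed, each quantity below is a polynomial or rational function of the weights. There are finitely many choices of patterns and neurons. For each choice, it suffices to find one set of weights at which the quantity is nonzero. These weights need not realize the patterns.

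We use disjoint paths, as in the Lindström–Gessel–Viennot lemma. A *wire* is a path through consecutive layers, whose interior neurons are live in the pattern where it is evaluated. We put weight one on the wires and set all other weights to zero. Wires avoid each other and the named neurons, except at prescribed endpoints. Each layer offers $d+1$ live neurons in each relevant pattern. So the wires can be chosen greedily if wires and named neurons together claim at most $d+1$ live neurons per layer.

**(G1) and (T).** Wire the $d$ inputs to the $d$ named neurons. Their gradients become nonzero multiples of distinct coordinate vectors, which proves (G1). Given one more named neuron, set its bias to one. The coefficient determinant of the $d+1$ affine functions is then nonzero. So generically no $d+1$ neurons vanish together.

**Item 1 of (GP).** The kink is $1-\lambda$ times the derivative of $y_\nu$ with respect to the output of the first-layer neuron. One wire makes it nonzero.

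**(NS).** If some kink in (5) is nonzero, then $\ell(\nu_j)>\ell(\nu_0)$ for some $j$. Wire the inputs to the neurons $\nu_i$, $i\ne j$, using the pattern at $v_j$. Wire $\nu_0$ to $\nu_j$, using the pattern on $F_j$. Each named neuron, together with its incoming wire, claims at most one neuron per layer. At these weights, the $j$-th term of (5) is nonzero and all other kinks vanish.

**(G2).** Wire input $j$ to the $j$-th neuron vanishing at $v$. We can make $Q_j$ in (6) nonzero by continuing this wire to the last hidden layer. We can make $P_j$ nonzero by a wire that branches off just before neuron $j$, bypasses it, and ends in the last hidden layer.

If exactly one of the three chosen vectors has index $j$, use the wire for $Q_j$. The only exception is the vector $-P_j$ when $\lambda=0$. There we use the bypass, and neuron $j$ itself is not live. If two vectors have index $j$, use both wires. This happens for at most one index, so at most $d+1$ live neurons are claimed per layer.

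At these weights $J(v)\ne0$, and the nonzero $P_j,Q_j$ are multiples of distinct coordinate vectors. By (7), the three chosen vectors are independent. A generic output layer preserves their independence in three outputs. It also preserves pairwise independence in two, which proves item 3 of (GP).

### B.2 Distinct hulls

Let $\Lambda$ be an affine map into $\mathbb R^r$ with independent Gaussian coefficients. It is almost surely injective on a given affine subspace of dimension at most $r$. Let $U,U'$ be affine subspaces of equal dimension less than $r$, and let $D$ be an invertible diagonal matrix. Then almost surely
$$\Lambda(U)=D\Lambda(U')\quad\Longrightarrow\quad U=U'\ \text{ and }\ D=I.\tag{9}$$

To prove this, first suppose there is a point $x\in U'\setminus U$. Given $\Lambda|_U$, the vector $\Lambda x$ has a density. So almost surely $D\Lambda x\notin\Lambda(U)$.

Now suppose $U=U'$ and $D\ne I$, and fix $x\in U$. Equality requires $(D-I)\Lambda x$ to lie in the direction space of $\Lambda(U)$. This random proper subspace almost surely does not contain the range of $D-I$. The requirement then holds only for a null set of biases. This proves (9).

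We prove the first sentence of (G3) by induction on the number of layers, starting from the identity map with one face. Let $E$ range over the distinct hulls produced by the previous layers. For a set $I$ of new neurons, put $E_I=E\cap\{y_I=0\}$. Almost surely, every nonempty $E_I$ has three properties:

- Its dimension is $\dim E-|I|$.
- No other new neuron vanishes identically on it.
- It lies in another hull $E'$ only if $E\subset E'$.

The last follows by applying the dimension count to $E\cap E'$. Hence $E_I$ determines $E$ and $I$.

A new face consists of an old face and a sign vector for the new layer. Let $I$ be the zero set of this sign vector, and let $K$ be the set of new neurons with nonzero output. The new hull is $D\Lambda_K(E_I)\times\{0\}$, where $D$ records the slopes on $K$. Wideness gives $|K|>\dim E_I$. The rows in $K$ are independent of $E_I$, so injectivity is preserved.

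If two new faces have the same hull, they have the same $K$. Condition on the rows outside $K$ and apply (9). The faces then have the same $E$, $I$ and $D$. Together with $K$, these determine the old face and the new signs, so the faces coincide.

This completes the induction. Applying (9) to the output layer gives the rest of (G3), and hence item 2 of (GP).

### B.3 Cross-ratios

Fix hidden layers satisfying (T) and the first sentence of (G2). Regard edge and turn vectors as vectors of $h$, in $\mathbb R^{m_L}$. Let $A$ consist of the first two rows of the output matrix. It suffices to prove the conclusion of (CR) when its equation holds identically in $A$.

For independent $x,y$, write $xy$ for the plane they span. The polynomial $\det(Ax,Ay)$ is a quadratic form of rank four in $A$, and so is irreducible. Up to a scalar, it determines and is determined by $xy$. Clearing denominators and using unique factorization gives an equality of multisets:
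$$\{ea,\ bk,\ eb',\ a'k'\}=\{eb,\ ak,\ ea',\ b'k'\}.\tag{10}$$

By (G2), $ea\ne eb$ and $ea'\ne eb'$. Exchanging $(a,a')$ with $(b,b')$ if necessary, assume that $a$ is not opposite to $e$. Then $e\notin ak$ by (G2).

The plane $ea$ must therefore equal $ea'$ or $b'k'$. In the second case $e\in b'k'$, so $ea=b'k'=eb'$. This plane would occur at least twice on the left of (10) and only once on the right. Hence $ea=ea'$. The continuation of $a$ also lies in this plane, and three distinct edge vectors at $v'$ are independent. So $a'$ is the continuation of $a$.

The plane $ak$ does not contain $e$, so it equals $bk$ or $a'k'$. In the second case, both $a$ and $a'$ lie in the line $ea\cap ak$. Since $h$ is injective on their common 2-face, the two edges are parallel in latent space.

Their common direction is then annihilated by the gradients of $d$ neurons. These are the $d-2$ neurons vanishing on the 2-face, the neuron that vanishes at $v$ but not on $e$, and its counterpart at $v'$. The last two are distinct, since an affine function vanishing at both ends of $e$ vanishes on $e$. This contradicts (T).

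Thus $ak=bk$. By (G2), $a,b,k$ form the triple of a neuron, and this neuron vanishes on $e$. Cancelling in (10) leaves
$$\{eb',\ a'k'\}=\{eb,\ b'k'\}.$$
Since $e\notin a'k'$, we get $a'k'=b'k'$. So $a',b',k'$ form the triple of the same neuron. This proves (CR) and completes Proposition 3. ∎

### B.4 Wide ReLU networks and crossing walls

**Wideness.** Let $\lambda=0$, and let the weights be independent with symmetric densities. A family of $m$ affine functions of $d$ variables has at most $(2m+1)^d$ sign vectors. So the first $\ell$ layers define at most $\prod_{i\le\ell}(2m_i+1)^d$ faces. Almost surely, at most $d$ neurons of layer $\ell$ vanish on each.

Negating the preactivation of a neuron in layer $\ell$ leaves these faces unchanged. Conditionally on the weights up to such negations, the nonzero signs on a face are independent and fair. A union bound gives
$$\Pr(\text{not wide})\le\sum_{\ell=1}^L2^{d-m_\ell}(m_\ell+1)^d\prod_{i\le\ell}(2m_i+1)^d.$$

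**An open set satisfying (CW).** Let $\lambda>0$. Suppose every $y_\nu$ has positive slope in $z_1$ in every pattern. Each wall is then a graph $z_1=\phi_\nu(z_2,\dots,z_d)$, and so is connected. Say that two walls *swap* if their graphs have opposite strict orders at $(\pm1,0,\dots,0)$. Walls that swap meet. Both the slope condition and swapping are open conditions on the weights.

Take $y_i=z_1+iz_2$ in the first layer. These walls swap pairwise. Given a layer with pairwise swapping walls and outputs $x_1,x_2,\dots$, define the next layer by $y_i=x_1+\epsilon_ix_2$, with distinct small $\epsilon_i>0$.

As $\epsilon$ increases from zero, the root of $x_1+\epsilon x_2$ moves strictly from $\phi_1$ towards $\phi_2$. So the new walls swap with one another and with the first old wall. For small $\epsilon_i$ they also swap with all the other old walls. Induction on the layers gives the required open set.

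## C Counterexamples: proof of Proposition 7

**(a) One output.** On an open set of weights,
$$f=b+\sum_{j=0}^dc_j\sigma(u_j),\qquad c_0>0>c_1,$$
where the $u_j$ are the barycentric coordinates of a simplex. Define $g$ by replacing each $c_j$ by $c_j+\epsilon$ and $b$ by $b-\epsilon$. This shift preserves null sets. We may therefore choose both networks generic and in the given full-measure set, with $\epsilon\ne0$ small.

An affine relation between $f$ and $g$ would permute the $u_j$. Comparing kinks would give $\{c_j+\epsilon\}=\{c_j\}$, which is impossible.

The two networks have the same vertex values $b+c_i$. At vertex $i$, the edge vectors of $f$ are the scalars $a_j^+=c_j-c_i$ and $a_j^-=c_i-\lambda c_j$. Generically they are nonzero and have different absolute values.

Apply Lemma 2 with $\xi=1$ and $\eta=0$. The coefficient of order $d+r$ at a vertex is a real linear form in the derivatives of order $r$ of the density there. Product test functions show that the $r$-th derivative in $y_j$ enters with a nonzero multiple of
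$$(a_j^+)^{-r-1}+(-1)^r(a_j^-)^{-r-1}\ne0.$$
The same holds for $g$. For small $\epsilon$, the leading constants of the two networks have the same signs.

Fix a ball containing the vertices, and a nonnegative $p_0\in C_c^\infty$ that is positive on it. By Borel's lemma, there is a nonnegative $q_0\in C_c^\infty$, positive on the ball, whose Taylor series at the vertices make the two expansions agree. Then $f_\sharp p_0-g_\sharp q_0$ has compact support and a rapidly decreasing Fourier transform. So it equals $\rho_1-\rho_2$ for some nonnegative $\rho_1,\rho_2\in C_c^\infty(\mathbb R)$.

Both networks are unbounded above and below, and are constant on no facet. Hence each attains every real value in the interior of a cell. By a partition of unity, $\rho_2=f_\sharp p_1$ and $\rho_1=g_\sharp q_1$ for nonnegative $p_1,q_1\in C_c^\infty$. Thus
$$f_\sharp(p_0+p_1)=g_\sharp(q_0+q_1).$$
Sum such pairs over growing balls, with rapidly decreasing positive coefficients, and normalize. This gives priors in $\mathcal P_d$ satisfying (1).

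**(b) Unrestricted estimators.** We use a piecewise-affine version of the measure-preserving rotations of Hyvärinen and Pajunen [1999].

Let $A_i$, with $i$ taken modulo 4, be the consecutive vertices of the square $|z_1|+|z_2|\le1$. Put $B_i=A_i/2$. Define $T$ by fixing each $A_i$ and sending $B_i$ to $B_{i+1}$. Extend it affinely on the inner square and on the triangles $A_iA_{i+1}B_i$ and $B_iA_{i+1}B_{i+1}$. These pieces keep their areas, and their images tile the square. Cone this map with the fixed points $\pm e_3,\dots,\pm e_d$, and extend it by the identity. The result is a continuous, volume-preserving PWA map.

Place a small affine copy of this construction inside a cell of $f$, with the rule of $f$ injective on the plane of the square. Choose $p\in\mathcal P_d$ constant there, and put $g=f\circ T$. Then $g_\sharp p=f_\sharp p$.

Moving the centre of the square gives infinitely many different rules for $g$ on the inner piece. So we can arrange that $g$ has more distinct affine rules than $f$. The two maps are then not affinely related.

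**(c) Invisible changes of the prior.** Let $f$ have $M$ cells. Since $n<d$, each cell $C$ has a nonzero constant vector field $D_C$ that annihilates its rule. Let $\Pi$ be the product of affine equations of all facets, and set
$$u=\Big(\prod_CD_C\Big)\big(\Pi^Me^{-|z|^2}\big).$$
This function is nonzero, because a nonzero constant-coefficient differential operator is injective on Schwartz functions.

On each cell, $u=D_Cw_C$, where $w_C$ vanishes on $\partial C$. Integration by parts gives $\int_Ce^{i\langle\xi,f\rangle}u=0$ for every $\xi$. Hence $f_\sharp u=0$.

Let $\varphi$ be the standard Gaussian density. The ratio $u/\varphi$ is bounded. For small $\epsilon>0$, the functions $\varphi\pm\epsilon u$ are therefore distinct analytic members of $\mathcal P_d$ with the same pushforward. ∎
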